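\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ind}{\mathbf{1}}

\title{Analysis of Fast Monotone Learning:\\ Stabilizing Predictions Are Necessary and Sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner is monotone if, under every distribution, its expected error never increases with the sample size $n$.
Any classification learner can be made monotone at the cost of roughly $n^{-1/2}$ additional error, which leaves open whether faster rates of convergence can be kept.
This paper determines when they can, for any family of binary classification problems whose Bayes error is bounded away from $1/2$.
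The analysis has three main findings:
(1) a monotone learner polynomially faster than $n^{-1/2}$ exists if and only if some learner that is polynomially faster than $n^{-1/2}$ has predictions that stabilize at a polynomial rate;
(2) a learner with excess error $n^{-a}$ whose successive models disagree with probability $n^{-b}$, where $0\le b\le 1$, can be made monotone with excess error $n^{-\min\{a,(1+b)/2\}}$, up to logarithmic factors; and
(3) the exponent $(1+b)/2$ cannot be improved for any such $b$.
In particular, there is a family on a four-point domain that can be learned with excess error $2^{-\sqrt n}$, while no monotone learner achieves $O(n^{-1/2-c})$ for any $c>0$.
If Tsybakov's noise condition is assumed, then the usual fast rates are kept without logarithmic factors.
\end{abstract}

\section{Introduction}

Annotation is paid for in the expectation that more data will not make a system worse.
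Standard learners, including empirical risk minimizers, can violate this expectation even on average over the training sample \citep{loog2019}.
Learners that never violate it are called {\em monotone}, or {\em smart}.
\citet{devroye1996} asked whether a universally consistent learner can be monotone, and \citet{viering2019} renewed interest in the subject.

The existence question has been resolved.
\citet{pestov2022} constructed a consistent monotone learner for binary classification.
\citet{bousquet2022} then showed how to make any classification learner monotone.
Their transformation adds an error term of order $n^{-1/2}$, up to a logarithmic factor.
This is of little concern in worst-case agnostic learning, but it erases every faster rate.
They ask whether monotone learners can attain optimal rates.

Work on weaker forms of monotonicity suggests a positive answer.
\citet{viering2020} make harmful updates rare by testing each new model against the current one.
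\citet{mhammedi2021} obtains fast rates together with monotonicity that holds with high probability.
Neither method makes the expected error nonincreasing at every step under every distribution.

The current paper shows that the answer is negative in general and identifies the property on which it depends.
The property comes from the literature on stopping active learning.
The {\em stabilizing predictions} method stops annotation once successively trained models agree on unlabeled data \citep{bloodgood2009}.
\citet{bloodgood2013} explained its success by proving that high agreement between two models limits their difference in performance, whatever the true labels are.
We apply this idea to the whole learning curve.
Agreement also limits the variance with which a difference in performance is measured, so a learner whose predictions stabilize can certify that its updates are harmless to a precision finer than $n^{-1/2}$.
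We then prove a converse.
If a fast learner keeps changing its average predictions, there is a nearby distribution on which those changes increase its error.

Section~\ref{background} defines monotone learning and stabilizing predictions.
Section~\ref{analysis} contains the analysis, and Section~\ref{conclusions} gives conclusions and limitations.

\section{Monotone Learning and Stabilizing Predictions} \label{background}

Examples $(x,y)$ are drawn independently from a distribution $P$ on $X\times\{-1,+1\}$.
A {\em model} is a function $h:X\to[-1,1]$ that predicts $+1$ with probability $(1+h(x))/2$.
It can be rounded to an ordinary classifier with the same expected error by comparing $h(x)$ with a single threshold drawn uniformly from $[-1,1]$.
The error of $h$ is $(1-G(h))/2$, where
\[
G(h)=\E[y\,h(x)]
\]
is its {\em advantage}.
Let $\eta(x)=\E[y\mid x]$, and let $f^*(x)$ be $+1$ if $\eta(x)\ge0$ and $-1$ otherwise.
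The best possible advantage is $G^*=G(f^*)$.
The {\em excess} of $h$ is
\begin{equation} \label{excess}
\Delta(h)=G^*-G(h)=\E\big[\,|\eta|\,|f^*-h|\,\big]\in[0,2],
\end{equation}
which is twice its error in excess of the Bayes error.

A {\em learner} $A$ is a possibly randomized map from finite samples to models, and $A_n$ denotes its output on $n$ examples.\footnote{All maps are assumed to be jointly measurable. Learners need not choose their outputs from a prescribed class.}
Following \citet{bousquet2022}, we call $A$ {\em monotone} if $\E G(A_{n+1})\ge\E G(A_n)$ for every $n\ge0$ and every distribution.

Rates are measured on a family $\cP$ of distributions.
A learner has {\em rate $a$} if $\sup_{P\in\cP}\E\Delta(A_n)=O(n^{-a})$, and it is {\em fast} if it has some rate $a>1/2$.
The family {\em beats chance} if there is a $\gamma>0$ such that $G^*\ge\gamma$ for all $P\in\cP$.

The {\em disagreement} between two models is
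\[
d(h,h')=\tfrac12\,\E|h(x)-h'(x)|.
\]
When both models are rounded with the same threshold, this is the total probability of the off-diagonal cells in their contingency table.
It does not involve the labels.
A learner {\em stabilizes with exponent $b$} if
\begin{equation} \label{stabilize}
\sup_{P\in\cP}\E\, d(A_n,A_{2n})=O(n^{-b})
\end{equation}
when the two models are trained independently.
It stabilizes {\em along a run} if Equation~\ref{stabilize} holds when the smaller sample is the first half of the larger one.
Every learner stabilizes with exponent $0$.

\section{Analysis} \label{analysis}

Section~\ref{variance} uses agreement to compare two models accurately.
Section~\ref{sufficient} turns stabilizing learners into monotone ones.
Section~\ref{necessary} proves the converse and the lower bounds.

\subsection{Variance of the estimated change in performance} \label{variance}

Hats denote empirical averages over $m$ fresh examples.
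Only examples on which two models differ contribute to their difference in performance, so $|G(h)-G(h')|\le2d(h,h')$.
This is the counterpart for accuracy of the F-measure bound of \citet{bloodgood2013}.
For the same reason,
\begin{equation} \label{var}
\operatorname{Var}\big(\hat G(h)-\hat G(h')\big)\le\frac{4\,d(h,h')}{m},
\qquad
\operatorname{Var}\big(\hat d(h,h')\big)\le\frac{d(h,h')}{m}.
\end{equation}

Fix $\gamma>0$.
We say that the pair $(h,h')$ {\em passes the $(m,\rho)$-check} if
\[
\hat d(h,h')\le m\rho^2,\qquad |\hat G(h)-\hat G(h')|\le31\rho,\qquad \hat G(h)\ge\gamma/2 .
\]
The first condition makes the second one reliable even when $\rho$ is much smaller than $m^{-1/2}$.

\begin{lemma} \label{check}
Suppose $m\rho\ge15$ and $m\gamma^2\ge1600$.
\begin{enumerate}
\item[(i)] Under any distribution, a fixed pair with $G(h)<\gamma/4$ or $|G(h)-G(h')|>61\rho$ passes with probability at most $0.01$.
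\item[(ii)] Suppose $G^*\ge\gamma\ge4\rho$. A random pair with $\E\Delta(h),\E\Delta(h')\le\rho/100$ and $\E d(h,h')\le m\rho^2/100$ fails with probability at most $0.05$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i) we apply Chebyshev's inequality, writing $d=d(h,h')$.
If $G(h)<\gamma/4$, the third condition holds with probability at most $16/(m\gamma^2)$.
Suppose instead that $|G(h)-G(h')|>61\rho$.
If $d\ge2m\rho^2$, the first condition holds with probability at most $4/(md)\le2/(m\rho)^2$.
If $d<2m\rho^2$, the first variance in Equation~\ref{var} is at most $8\rho^2$, so the second condition holds with probability at most $8/900$.
Each of these bounds is at most $0.01$.

For (ii), Markov's and Chebyshev's inequalities give probability at most $0.01$ to each of five events:
$\Delta(h)>\rho$;
$\Delta(h')>\rho$;
$\hat d>m\rho^2$;
the estimate of $G(h)-G(h')$ errs by more than $30\rho$;
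and the estimate of $G(h)$ errs by more than $\gamma/4$.
If none of them occurs, the pair passes.
\end{proof}

We also need a rule for choosing between two models.
Like the McNemar test used by \citet{viering2020}, it looks only at the examples on which they differ.

\begin{lemma} \label{compare}
Let $0<\lambda\le1/2$, $D=G(h)-G(g)$ and $d=d(h,g)$.
Choose $h$ if $\hat G(h)-\hat G(g)\ge2\lambda\hat d(h,g)$, and choose $g$ otherwise. Then
\[
-D\cdot\Pr(h\text{ is chosen})\le\frac{8}{m\lambda},
\qquad
(D-4\lambda d)\cdot\Pr(g\text{ is chosen})\le\frac{8}{m\lambda}.
\]
\end{lemma}
\begin{proof}
Let $V=y(h(x)-g(x))/2$ and $Z=V-\lambda|V|$.
The rule chooses $h$ when the $m$ observed values of $Z$ have a nonnegative sum.
We have $\E Z=D/2-\lambda d$ and $\E Z^2\le9d/4$.
Put $s=\lambda/4$.
Since $e^v\le1+v+v^2$ for $|v|\le1$,
\[
\E e^{\pm sZ}\le1\pm s(D/2-\lambda d)+s\lambda d .
\]
By Markov's inequality, $h$ is chosen with probability at most $e^{m\lambda D/8}$, and $g$ with probability at most $e^{-m\lambda(D-4\lambda d)/8}$.
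Both claims follow from $ve^{-cv}\le1/c$, which holds for $c>0$ and all real $v$.
\end{proof}

\subsection{From stabilizing predictions to monotone learners} \label{sufficient}

Our learners work in stages $k=k_0,k_0+1,\dots$.
Stage $k$ reads a fixed number of fresh examples and produces a model $g_k$, starting from $g_{k_0-1}=0$.
We first show that small relative losses between stages can be removed.
The two devices used for this are taken from \citet{bousquet2022}: choosing the sign of the model by a vote, and adding noise that is gradually withdrawn.

Let $m_k=2^k$.
For independent $\pm1$ variables $\xi_i$ with mean $t$, and with $\sgn(0)=0$, define
\[
\psi_k(t)=t\cdot\E\,\sgn(\xi_1+\dots+\xi_{m_k}),
\qquad
W_k=\E\,\psi_k(G(g_k)).
\]
The function $\psi_k$ is even and nonnegative, and coupling shows that it is nondecreasing in $|t|$.
It is also nondecreasing in $k$, because majority vote is the optimal test between the means $t$ and $-t$ under equal priors, and a test may ignore observations.
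Hoeffding's inequality gives
\begin{equation} \label{psi}
|t|\big(1-2e^{-m_kt^2/2}\big)\le\psi_k(t)\le|t| .
\end{equation}

\begin{lemma} \label{slack}
Let $\epsilon_k\in[0,1)$ be summable.
Suppose $W_k\ge(1-\epsilon_k)W_{k-1}$ for every $k>k_0$ and every distribution.
Then there is a monotone learner $M$, reading $m_k$ additional examples in stage $k$, such that when $k$ is the last completed stage,
\[
\E\Delta(M_n)\le G^*-W_k+\sum_{j>k}\epsilon_j .
\]
If $G^*\ge\gamma$, then $G^*-W_k\le2\,\E\Delta(g_k)+2e^{-m_k\gamma^2/8}$.
\end{lemma}
\begin{proof}
On the additional examples, draw independent predictions $\hat y_i$ from $g_k$ and let $s_k=\sgn\sum_iy_i\hat y_i$.
Let $w_k=\prod_{j>k}(1-\epsilon_j)$.
The learner outputs $w_ks_kg_k$ for the last completed stage $k$, and outputs $0$ if no stage is complete.
Its expected advantage after stage $k$ is $w_kW_k\ge0$, and
\[
w_kW_k\ge w_k(1-\epsilon_k)W_{k-1}=w_{k-1}W_{k-1}.
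\]
Hence $M$ is monotone.
The first bound follows from $w_k\ge1-\sum_{j>k}\epsilon_j$ and $W_k\le1$.
For the second, apply Inequality~\ref{psi} when $G(g_k)\ge G^*/2$.
Otherwise, $G^*-\psi_k(G(g_k))\le G^*\le2\Delta(g_k)$.
\end{proof}

A natural plan is to accept each new model if it passes the check against the current one.
The difficulty is that an unlucky rejection can be permanent, since the checks become stricter while the old model stays far from the new ones.
We therefore test whether the {\em learner} has been stabilizing, and we repeat all earlier tests at each stage with a slightly stricter threshold.
An unlucky rejection is then repaired at the next stage.
Under every distribution, a rejection followed by an acceptance remains very unlikely.

\begin{theorem} \label{upper}
Suppose $\cP$ beats chance, and $A$ has rate $a>0$ and stabilizes with exponent $b\in[0,1]$.
Let $r=\min\{a,(1+b)/2\}$.
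Then there is a monotone learner $M$, using $A$ as a black box, with
\[
\sup_{P\in\cP}\E\Delta(M_n)=O\big(n^{-r}\log^{12}n\big).
\]
Moreover, for some $m=\Theta(n/\log^{12}n)$ and every distribution, in $\cP$ or not,
\[
\E\Delta(M_n)\le2\,\E\Delta(A_m)+O\big(m^{-r}+\sqrt{(\log m)/m}\big).
\]
\end{theorem}
\begin{proof}
Let $\rho_k=Cm_k^{-r}$.
A {\em trial at scale $k$} trains $h=A_{m_k}$ and $h'=A_{2m_k}$ independently and applies the $(m_k,\rho_k)$-check.
Let $q_k$ be the probability that the trial fails, and let $p_k(h)$ be the probability that it passes given $h$.
Let $\mu_k$ be a median of $G(A_{m_k})$.
By Markov's inequality,
\begin{equation} \label{median}
G^*-\mu_k\le2\,\E\Delta(A_{m_k}).
\end{equation}

We have $r\le a$, $2r-1\le b$ and $r\le1$.
We can therefore choose $C$, and then a large $k_0$, so that Lemma~\ref{check} applies for all $k\ge k_0$ and gives $q_k\le0.05$ on $\cP$.
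Call a probability {\em negligible} if it is $O(4^{-k})$.
Implied constants in this proof depend only on $C$, $r$ and $\gamma$.

Let $N=k^6$, $\theta_k=0.1+1/k$ and $t_k=2\sqrt{k/m_k}$.
Stage $k$ performs the following steps, always on fresh data.
\begin{enumerate}
\item Run $N$ trials at each scale $j=k_0,\dots,k$. Call the stage {\em open} if every observed failure frequency is at most $\theta_k$, and {\em closed} otherwise.
\item Train $N$ independent candidates $A_{m_k}$. Estimate $p_k$ for each candidate by $N$ trials in which that candidate serves as $h$. Let $c_k$ be the candidate with the largest estimate.\footnote{Selecting a run that agrees with most other runs is a standard way to boost confidence; see \citet{hsu2016}.}
\item Using $m_k$ examples, estimate the advantages of $g_{k-1}$ and of the candidates. Let $\tilde c_k$ be the candidate with the largest $|\hat G|$.
\item If the stage is open, set $g_k=c_k$. If it is closed, set $g_k=\tilde c_k$ when $|\hat G(\tilde c_k)|\ge|\hat G(g_{k-1})|+2t_k$, and $g_k=g_{k-1}$ otherwise.
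\end{enumerate}
Fix an arbitrary distribution.

{\em Closed stages.}
Condition on all earlier stages.
Except with negligible probability, some candidate has advantage at least $\mu_k$, and by Hoeffding's inequality all estimates in Step 3 are accurate to within $t_k$.
A closed stage then gives
\begin{equation} \label{closed}
|G(g_k)|\ge\max\big\{|G(g_{k-1})|,\ \mu_k-4t_k\big\}.
\end{equation}

{\em The selected candidate.}
Suppose $q_k\le0.12$.
Then $\mu_{k+1}\ge\mu_k-61\rho_k$.
Indeed, the event that $G(h)\ge\mu_k$ and $G(h')\le\mu_{k+1}$ has probability at least $1/4$, so otherwise Lemma~\ref{check}(i) would give $q_k\ge0.99/4$.

By Markov's inequality, each candidate has $p_k\ge0.75$ with probability at least $1/2$.
Except with negligible probability, such a candidate exists and all estimates in Step 2 are accurate to within $0.1$, so that $p_k(c_k)\ge0.55$.
On the other hand, Lemma~\ref{check}(i) and the definition of a median give $p_k(h)\le0.51$ whenever $G(h)<\gamma/4$ or $|G(h)-\mu_{k+1}|>61\rho_k$.
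Hence, except with negligible probability,
\begin{equation} \label{selected}
\max\{\gamma/4,\ \mu_k-122\rho_k\}\le G(c_k)\le\mu_{k+1}+61\rho_k .
\end{equation}

{\em Monotonicity.}
Let $k>k_0$ and $\bar\theta=(\theta_{k-1}+\theta_k)/2\le0.12$.
Both thresholds are at distance at least $1/(2k^2)$ from $\bar\theta$.
A frequency observed in Step 1 of stage $k-1$ or $k$ deviates from its mean by that much with probability $e^{-\Omega(k^2)}$.
There are two cases.

First suppose $q_j>\bar\theta$ for some $j\in\{k_0,\dots,k\}$.
Conditionally on all earlier stages, stage $k$ is closed and Inequality~\ref{closed} holds, except with negligible probability.
Since $\psi_k(t)$ is nonnegative and nondecreasing in $|t|$ and $k$, we obtain $W_k\ge(1-O(4^{-k}))W_{k-1}$.

Now suppose $q_j\le\bar\theta$ for all $j\in\{k_0,\dots,k\}$.
Except with negligible probability, stage $k-1$ is open, and Inequality~\ref{selected} for that stage gives
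\[
\gamma/4\le G(g_{k-1})\le\mu_k+61\rho_{k-1}.
\]
Apply Inequality~\ref{selected} if stage $k$ is open and Inequality~\ref{closed} if it is closed.
Except with negligible probability, this yields
\[
|G(g_k)|\ge G(g_{k-1})-183\rho_{k-1}\ge\gamma/8,
\]
provided $k_0$ is large.
Inequality~\ref{psi} now gives $W_k\ge W_{k-1}-O(\rho_k)$ and $W_{k-1}\ge\gamma/8$.

In both cases $W_k\ge(1-\epsilon_k)W_{k-1}$, where $\epsilon_k=O(\rho_k)$ does not depend on the distribution and is less than $1$ for large $k_0$.
Lemma~\ref{slack} provides a monotone learner $M$, and $\sum_{j>k}\epsilon_j=O(\rho_k)$.

{\em Rates.}
Stage $k$ reads $\Theta(k^{12}2^k)$ examples, so the last completed stage has $m_k=\Theta(n/\log^{12}n)$.
On $\cP$ we have $q_j\le0.05$ for all $j\ge k_0$, so stage $k$ is open except with negligible probability.
Inequalities~\ref{median} and~\ref{selected} give $\E\Delta(g_k)=O(\rho_k)$, and Lemma~\ref{slack} gives the first claim.

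Under an arbitrary distribution, both cases above give $|G(g_k)|\ge\mu_k-122\rho_k-4t_k$ except with negligible probability.
Inequality~\ref{psi} implies $\psi_k(t)\ge|t|-2/\sqrt{m_k}$.
The second claim follows from Inequality~\ref{median} and the first bound of Lemma~\ref{slack}.
\end{proof}

The second claim shows that $M$ is universally consistent whenever $A$ is.

We next remove the logarithmic factors under an additional assumption.
For $B\ge1$ and $\beta\in(0,1]$, a distribution satisfies the {\em $(B,\beta)$ noise condition} if
\begin{equation} \label{noise}
d(h,f^*)\le B\,\Delta(h)^\beta\quad\text{for all models }h.
\end{equation}
This is the condition of \citet{tsybakov2004}.\footnote{It is usually stated for $\pm1$-valued classifiers. It extends to all models by rounding and Jensen's inequality.}
It forces accurate models to agree with one another.
The case $\beta=1$ covers noiseless labels and Massart noise.

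\begin{theorem} \label{tsybakov}
For every $B\ge1$, $\beta\in(0,1]$ and learner $A$, there is a monotone learner $M$ such that, under the $(B,\beta)$ noise condition,
\[
\E\Delta(M_n)\le C\big(\E\Delta(A_m)+n^{-1/(2-\beta)}\big)
\]
for some $m=m(n)\in[n/16,n]$.
The constant $C$ depends only on $B$ and $\beta$.
\end{theorem}
\begin{proof}
Let $\gamma=(2B)^{-1/\beta}$.
Taking $h=0$ in Inequality~\ref{noise} shows that $G^*\ge\gamma$ under the noise condition.
In stage $k$, write $m=m_k$, $\tau=m^{-1/(2-\beta)}$ and $\lambda=\tau^{1-\beta}/(8B)$, so that $8/(m\lambda)=64B\tau$.

Train $h=A_m$, and estimate $G(h)$ and $G(g_{k-1})$ from $m$ further examples.
Let $g=g_{k-1}$ if $\hat G(g_{k-1})\ge0$, and $g=-g_{k-1}$ otherwise.
If $\hat G(h)<\gamma/2$, set $g_k=g$.
Otherwise choose $g_k\in\{g,h\}$ by Lemma~\ref{compare}, using $m$ further examples.

Given $g_{k-1}$ and $h$, both preliminary estimates are accurate to within $\gamma/8$ except with probability $4e^{-m\gamma^2/128}=O(\tau)$.
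In the next two paragraphs we condition on $g_{k-1}$, $h$ and accurate estimates.

Under any distribution, $|G(g_k)|<|G(g_{k-1})|$ is possible only if $3\gamma/8\le G(h)<|G(g)|$.
In that case $G(g)>0$, and $\psi_k(G(g))\ge\gamma/4$ for large $k_0$.
By Lemma~\ref{compare}, the expected decrease in $G$ is at most $64B\tau$.
By Inequality~\ref{psi}, the expected decrease in $\psi_k(G)$ is then $O(\tau)$, which is an $O(\tau)$ fraction of $\psi_k(G(g))$.

Now assume the noise condition.
If $\hat G(h)<\gamma/2$, then $\Delta(h)\ge3\gamma/8$, so $\Delta(g_k)\le2\le6\Delta(h)/\gamma$.
Otherwise, the triangle inequality and $v^\beta\tau^{1-\beta}\le v+\tau$ give
\[
4\lambda\,d(h,g)\le\tfrac12\big(\Delta(g)+\Delta(h)\big)+\tau .
\]
Since $G(h)-G(g)=\Delta(g)-\Delta(h)$, Lemma~\ref{compare} gives $\Delta(g)\Pr(g_k=g)\le3\Delta(h)+130B\tau$.

Removing the conditioning, we obtain $W_k\ge(1-O(\tau))W_{k-1}$ under every distribution, and $\E\Delta(g_k)=O(\E\Delta(A_m)+\tau)$ under the noise condition.
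Apply Lemma~\ref{slack}.
Stage $k$ is allotted $4m_k$ examples, including the vote, so the last completed stage has $n/16\le m_k\le n$.
Sample sizes before the end of stage $k_0$ are covered by enlarging $C$.
\end{proof}

For example, the one-inclusion graph learner has expected error at most $v/(n+1)$ on realizable distributions for a class of VC dimension $v\ge1$ \citep{haussler1994}.
Theorem~\ref{tsybakov} makes it monotone under all distributions while keeping the optimal order $v/n$.

\subsection{From monotone learners to stabilizing predictions} \label{necessary}

For a learner $M$ and a distribution $P$, let $f_n(x)=\E M_n(x)$ be the average prediction at $x$.
Suppose $f_n$ and $f_{2n}$ differ on a region where the labels are noisy.
We can tilt the labels there against the change, by too little for the learner to notice.
A monotone learner must offset the resulting loss by reducing its excess under $P$, and a fast learner has too little excess left to do so.

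\begin{lemma} \label{tilt}
Let $M$ be monotone and let $P$ be any distribution.
Let $R\subseteq\{x:|\eta(x)|\le1/2\}$ have probability at most $\delta$, where $1/n\le\delta\le1$.
Suppose $\E\Delta(M_n)\le Kn^{-c}\sqrt{\delta/n}$ with $c>0$. Then
\[
\E\big[\,|f_n-f_{2n}|\,\ind_R\big]\le K'\delta\,n^{-c/2},
\]
where $K'$ depends only on $K$ and $c$.
\end{lemma}
\begin{proof}
Put $u=n^{-c/2}$.
The left side is at most $2\delta$, so we may assume $u\le1/4$.
Let $\theta=u/\sqrt{n\delta}\le1/4$ and $s=\sgn(f_n-f_{2n})\ind_R$.
Let $Q$ have the same marginal on $X$ as $P$, with conditional label mean $\eta+\theta s$.
Throughout, $G$ and $\Delta$ refer to $P$.
Subscripts on $\E$ indicate the source of the training sample.

The advantage of $h$ under $Q$ is $G(h)+\theta T(h)$, where $T(h)=\E[s(x)h(x)]$ and $|T(h)|\le\delta$.
Monotonicity under $Q$, together with $G(M_{2n})\le G^*$, gives
\begin{equation} \label{underQ}
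\theta\big(\E_QT(M_n)-\E_QT(M_{2n})\big)\le\E_Q\Delta(M_n).
\end{equation}
We transfer both sides to $P$.

The likelihood ratio of one example is $1+Z$, where $Z=\theta ys(x)/(1+y\eta(x))$.
Under $P$, the variable $Z$ has mean zero, vanishes off $R$, and satisfies $|Z|\le2\theta$.
Thus $\E Z^2\le4\theta^2\delta=4u^2/n$.
Let $\Lambda_\ell$ be the likelihood ratio of $\ell$ examples.
For $\ell\le2n$ we have $\E_P\Lambda_\ell^2\le e^{8u^2}\le1+16u^2$, so $\E_P|\Lambda_\ell-1|\le4u$.
It follows that
\begin{equation} \label{left}
\E_QT(M_n)-\E_QT(M_{2n})\ge T(f_n)-T(f_{2n})-8u\delta
=\E\big[\,|f_n-f_{2n}|\ind_R\big]-8u\delta .
\end{equation}

Next let $t=1/(2u)\ge2$.
Then $|tZ|\le1$, so
\[
\E(1+Z)^t\le\E e^{tZ}\le1+t^2\,\E Z^2\le1+1/n .
\]
Hence $\E_P\Lambda_n^t\le e$, which implies $\E_P[\Lambda_n\ind\{\Lambda_n>2\}]\le e\,2^{1-t}$.
Since $0\le\Delta\le2$,
\begin{equation} \label{right}
\E_Q\Delta(M_n)\le2\,\E_P\Delta(M_n)+11\cdot2^{-1/(2u)} .
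\end{equation}

Combine Inequalities~\ref{underQ}, \ref{left} and~\ref{right}, and divide by $\theta\delta=u\sqrt{\delta/n}\ge u/n$.
The result is
\[
\frac1\delta\,\E\big[\,|f_n-f_{2n}|\ind_R\big]\le8u+2Ku+\frac{11n}{u}\,2^{-1/(2u)} .
\]
The last term is $O(u)$, with a constant that depends only on $c$.
\end{proof}

We can now characterize the families that admit a fast monotone learner.

\begin{theorem} \label{equivalence}
Suppose $\cP$ beats chance. The following are equivalent.
\begin{enumerate}
\item[(1)] Some fast learner is monotone.
\item[(2)] Some fast learner stabilizes along a run with a positive exponent.
\item[(3)] Some fast learner stabilizes with a positive exponent.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (3), lowering the exponent to at most $1$ if necessary.
Theorem~\ref{upper} applies with $r>1/2$, which gives (1).

Each of (1) and (2) provides a learner with a rate $a>1/2$ whose average predictions satisfy
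\begin{equation} \label{means}
\sup_{P\in\cP}\E|f_n-f_{2n}|=O(n^{-c'})\quad\text{for some }c'>0.
\end{equation}
For (2), this is Jensen's inequality.
For (1), apply Lemma~\ref{tilt} with $R=\{|\eta|\le1/2\}$, $\delta=1$ and $c=a-1/2$.
Off $R$, Equation~\ref{excess} gives $\E[|f_n-f^*|\ind_{X\setminus R}]\le2\Delta(f_n)=O(n^{-a})$, and likewise for $f_{2n}$.

It remains to derive (2) and (3) from Equation~\ref{means}.
We average independent runs, as in bagging \citep{breiman1996}.
Choose $\epsilon>0$ with $(1-\epsilon)a>1/2$, and let $m(n)$ be the largest power of two that is at most $n^{1-\epsilon}$.
Let $\bar A_n$ be the average of the learner's outputs on $\lfloor n/m(n)\rfloor$ disjoint blocks of size $m(n)$.
Since $\Delta$ is affine, $\bar A$ has rate $(1-\epsilon)a$ and is fast.
Bounding the variance at each $x$ gives $\E|\bar A_n-f_{m(n)}|=O(n^{-\epsilon/2})$.
Finally, $m(2n)$ equals $m(n)$ or $2m(n)$, so the triangle inequality gives
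\[
\E\,d(\bar A_n,\bar A_{2n})=O\big(n^{-\epsilon/2}+n^{-(1-\epsilon)c'}\big).
\]
This holds whether the two samples are nested or independent.
\end{proof}

The next Theorem shows that fast learners need not be replaceable by stabilizing ones.
It also shows that the exponent $(1+b)/2$ in Theorem~\ref{upper} is the best possible.

\begin{theorem} \label{lower}
For every $b\in[0,1]$ there is a family $\cP_b$ on a four-point domain, with $G^*\ge3/4$ throughout, that has the following properties.
\begin{enumerate}
\item[(i)] Some learner has $\E\Delta(A_n)\le2^{-2\sqrt n}$ on $\cP_b$ and stabilizes with exponent $b$.
\item[(ii)] No monotone learner has a rate greater than $(1+b)/2$ on $\cP_b$.
\end{enumerate}
\end{theorem}
\begin{proof}
For each sign $\sigma$ and each power of two $\ell\ge64$, the family contains the distribution $P_{\sigma,\ell}$ in Table~\ref{t:family}, where $\delta=\min\{1/4,\,16\ell^{-b}\}$.
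The labels at $z$ are very nearly fair coin flips, but a single occurrence of $x_\sigma$ reveals which way they lean.

\begin{table}[ht]
\begin{center}
\begin{tabular}{ccccc} \hline
Point & $x_0$ & $x_\sigma$ & $x_{-\sigma}$ & $z$ \\ \hline
Probability & $1-\delta-1/\ell$ & $1/\ell$ & $0$ & $\delta$ \\
$\eta$ & $1$ & $1$ & $1$ & $\sigma2^{-\ell}$ \\ \hline
\end{tabular}
\end{center}
\caption{\label{t:family} The distribution $P_{\sigma,\ell}$ on the domain $\{x_0,x_+,x_-,z\}$.}
\end{table}

For (i), let $A$ output $+1$ off $z$.
At $z$, it outputs $\sigma$ if it has seen $x_\sigma$ but not $x_{-\sigma}$, and $0$ if it has seen both or neither.
Then
\[
\E\Delta(A_n)\le2^{-\ell}e^{-n/\ell}\le2^{-2\sqrt n},
\qquad
\E\,d(A_n,A_{2n})\le\delta e^{-n/\ell}\le16n^{-b},
\]
where the last step uses $v^be^{-v}\le1$ for $v>0$.

For (ii), suppose a monotone learner $M$ has rate $(1+b)/2+c$ with $c>0$.
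Write $f_n^\sigma$ for its average prediction at $z$ under $P_{\sigma,\ell}$, and let $n_0=\ell/16$.
The total variation distance between $P_{+,\ell}$ and $P_{-,\ell}$ is at most $2/\ell$.
For samples of size $n_0$ it is therefore at most $1/8$, and so
\[
|f^+_{n_0}-f^-_{n_0}|\le1/4 .
\]

For $n\ge n_0$ we have $n\delta\ge1$ and $\sqrt{\delta/n}\ge n^{-(1+b)/2}/8$.
Lemma~\ref{tilt} with $R=\{z\}$ gives $|f^\sigma_{2n}-f^\sigma_n|\le K'n^{-c/2}$, with $K'$ independent of $\ell$.
Summing over $n=n_0,2n_0,4n_0,\dots$ shows that $f_n^\sigma$ moves by a total of $O(\ell^{-c/2})$ along this sequence.

For fixed $\ell$, however, $f_n^\sigma\to\sigma$, because $\delta2^{-\ell}|\sigma-f_n^\sigma|\le\E\Delta(M_n)\to0$.
Hence $2\le1/4+O(\ell^{-c/2})$, which is false for large $\ell$.
\end{proof}

The case $b=0$ settles the general form of the question of \citet{bousquet2022}.
Monotone learners cannot always attain optimal rates, and the exponent $1/2$ in the additive term of their transformation cannot be improved.
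This holds for all monotone learners, including those designed with full knowledge of the family.

Finally, the assumption that $\cP$ beats chance cannot be dropped from Theorems~\ref{upper} and~\ref{equivalence}.

\begin{theorem} \label{chance}
Modify $\cP_1$ by setting $\eta=0$ off $z$.
Then Theorem~\ref{lower}(i) still holds with $b=1$, but no monotone learner is fast.
\end{theorem}
\begin{proof}
The bounds for $A$ are unchanged.
Let $M$ be monotone, and let $f_0$ be its average prediction at $z$ on the empty sample.
Choose $\sigma$ with $\sigma f_0\le0$ and fix the marginal of $P_{\sigma,\ell}$.
Let $f_n^t$ be the average prediction at $z$ when $\eta(z)=t$.

The expected advantage of $M_n$ is $\delta tf_n^t$, so monotonicity gives $t(f_n^t-f_0)\ge0$ for all $t\in[-1,1]$.
Since $f_n^t$ is a polynomial in $t$, it follows that $f_n^0=f_0$.

Now take $t=\sigma2^{-\ell}$ and $n=\lfloor1/(16\delta t^2)\rfloor$.
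The likelihood ratio of the sample with respect to $\eta(z)=0$ has second moment $(1+\delta t^2)^n\le e^{1/16}$.
By the Cauchy--Schwarz inequality, $\sigma f_n^t\le\sqrt{e^{1/16}-1}<1/2$.
Therefore $\E\Delta(M_n)\ge\delta|t|/2=n^{-1/2-o(1)}$ as $\ell\to\infty$.
\end{proof}

\section{Conclusions} \label{conclusions}

Earlier work showed that monotonicity costs at most about $n^{-1/2}$ in classification error.
This paper showed that the cost is sometimes unavoidable, and that agreement between successive models decides when it can be avoided.
For families that beat chance:
(1) a fast monotone learner exists exactly when a fast learner with stabilizing predictions exists;
(2) rate $a$ and stabilization exponent $b\in[0,1]$ yield a monotone learner with rate $\min\{a,(1+b)/2\}$, up to logarithmic factors; and
(3) the exponent $(1+b)/2$ is optimal.
Under Tsybakov's noise condition, every rate up to $1/(2-\beta)$ is kept to within a constant factor.

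The results concern binary labels, zero-one error and comparison with the Bayes classifier.
The constructions are given the parameters of the family, and the lower bounds use monotonicity under distributions outside the family, as the standard definition allows.
The equivalence in Theorem~\ref{equivalence} preserves the property of being fast, but it may change the exponent.
Natural next steps are to adapt to unknown parameters and to extend the analysis to F-measure, where Kappa agreement could take the place of the disagreement used here.

\end{document}
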